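\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}

\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\IF}{\mathcal{I}_{\mathrm F}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}

\title{Forward Steps in Projective Splitting\\ Need Only Continuity along Segments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projective splitting with backtracking forward steps is known to converge when the
forward operators are continuous on all of a finite-dimensional space. We remove the
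restrictions on dimension and domain, and weaken continuity to hemicontinuity, the
hypothesis of the classical existence theory. The operators need not be locally
bounded. The linesearch has to be replaced: in infinite dimension both it and Tseng's
linesearch can fail for a $C^\infty$ operator. Its replacement is a finite procedure,
and we show that no such procedure exists if hemicontinuity is dropped. The main tool
is a new form of Minty's lemma, in which the inequality is tested only on an arbitrary
dense set. This tool also removes the boundedness hypothesis from Browder's theorem on
sums of monotone operators.
\end{abstract}

\section{Introduction}

Let $\calH_0,\ldots,\calH_n$ be real Hilbert spaces, let $G_i:\calH_0\to\calH_i$ be
bounded linear maps, and let $T_i:\calH_i\to2^{\calH_i}$ be maximal monotone. We seek
$z\in\calH_0$ with
\begin{equation}\label{prob}
0\in\sum_{i=1}^n G_i^*T_i(G_iz).
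\end{equation}
The operators with indices in a set $\IF\subseteq\{1,\ldots,n\}$ are to be accessed by
\emph{forward steps}, that is, by evaluation, and the others by proximal steps. The
basic example of a forward operator is $T=B+N_C$, where $N_C$ is the normal cone map of
a closed convex set $C$ and $B$ is a monotone map defined on $C$. Its zeros solve the
variational inequality
\begin{equation}\label{vi}
z\in C,\qquad \ip{Bz}{x-z}\ge0\quad\text{for all }x\in C.
\end{equation}
The existence theory for \eqref{vi} asks only one regularity property of $B$, namely
\emph{hemicontinuity}: weak continuity along line segments \cite{Browder65,Rock70}.

Projective splitting was introduced by Eckstein and Svaiter \cite{ES08,ES09}. It was
extended to linear compositions in \cite{ACS14}, to block-iterative and asynchronous
operation in \cite{CE18}, and to forward steps on Lipschitz operators in \cite{JE18a}.
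Johnstone and Eckstein \cite{JE18b} then showed that, with a backtracking linesearch,
it is enough for each forward operator to be continuous, to have full domain, and to
act on a finite-dimensional space. In infinite dimension they need a form of uniform
continuity, as does Tseng's forward-backward-forward method \cite{Tseng00}. Other
linesearch methods \cite{IS97,BD15}, including the recent one in \cite{MR26}, also rely
on norm continuity. Diminishing-step methods \cite{Bruck74} and bundle methods
\cite{LNN95,BSS99} allow discontinuities, but rely on boundedness or local boundedness
instead. A hemicontinuous monotone map on a set with empty interior, such as the
nonnegative cone of $\ell^2$, need not have any of these properties.

This paper closes the gap between the hypotheses of the existence theory and those of
the algorithms, and shows that the result is sharp in two respects.
\begin{enumerate}
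\item Projective splitting converges weakly in arbitrary Hilbert spaces when each
forward operator is hemicontinuous on its own domain (Theorem~\ref{thmMain}). That
domain may be closed and convex, open and convex, or an intersection of two such sets.
The linesearch is replaced by a deterministic procedure that computes a proximal step
to any tolerance, with a certificate, from finitely many evaluations
(Theorem~\ref{thmFinite}).
\item The linesearch cannot be kept. There is an everywhere defined $C^\infty$ monotone
operator for which no weak cluster point of the method of \cite{JE18b} is a solution.
The same holds for Tseng's method (Theorem~\ref{thmLine}).
\item Hemicontinuity cannot be dropped. Without it, no deterministic procedure of any
kind approximates proximal steps from finitely many evaluations, even for
subdifferentials on the nonnegative cone of $\ell^2$ (Theorem~\ref{thmImposs}).
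\end{enumerate}

The difficulty behind the first result is as follows. By Minty's lemma, $z\in C$ solves
\eqref{vi} exactly when $\ip{Bx}{x-z}\ge0$ for all $x\in C$. The proof uses test points
on segments ending at $z$. An algorithm does not know its limit $z$, and its countably
many test points need not lie on the required segments. We prove that it suffices to
test the inequality on \emph{any dense subset} of $C$ (Theorem~\ref{thmDense}). This is
routine when $B$ is locally bounded. Earlier work on variational problems over dense
sets imposes conditions on how the set meets segments \cite{Luc01,LV15}.

The same tool gives a sum theorem. If $A$ is maximal monotone on a reflexive Banach
space and $B$ is monotone and hemicontinuous on a closed convex set containing
$\dom A$, then $A+B$ is maximal monotone (Theorem~\ref{thmSum}). This is classical when
$B$ is bounded on bounded sets \cite{Browder68}, when $B$ has full domain or $A$ is a
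normal cone map \cite{Rock70}, and, in Hilbert space, when $B$ is norm continuous
\cite{Kob75}. To our knowledge, the general statement is new.

Several ingredients are borrowed. The quadratic functions in our procedure go back to
Minty \cite{Minty62}, and minimizing their maximum is a bundle method in the spirit of
\cite{LNN95,BSS99}. The certificates are the enlargements of \cite{BIS97}, used as in
\cite{SS99} and, for projective splitting, \cite{MS23}. The new ingredient of the
procedure is that it also evaluates the operator at midpoints of its earlier trial
points. The procedure costs more than a linesearch, since it stores those points and
solves quadratic programs. We bound its number of steps only for bounded operators.

Section~\ref{secPre} fixes notation. Section~\ref{secAlg} states the algorithm and
assumptions, and Section~\ref{secConv} proves convergence. Section~\ref{secNec}
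contains the two negative results, and Section~\ref{secSum} proves the sum theorem.

\section{Preliminaries and Notation}\label{secPre}

Following \cite{JE18b}, we take $\calH_n=\calH_0$ and $G_n=I$, which can be arranged by
appending a zero operator. For $\bw=(w_1,\ldots,w_{n-1})$ we always set
$w_n=-\sum_{i<n}G_i^*w_i$. Thus
\begin{equation}\label{orth}
\sum_{i=1}^n\ip{G_iz}{w_i}=0\qquad\text{for all }(z,\bw).
\end{equation}
The extended solution set of \eqref{prob} is
\[
\calS=\{(z,\bw): w_i\in T_i(G_iz),\ i=1,\ldots,n\}.
\]

Let $\Omega$ be a convex subset of a real Banach space $X$. A map $B:\Omega\to X^*$ is
\emph{hemicontinuous} if $t\mapsto\ip{B(x+t(y-x))}{h}$ is continuous on $[0,1]$ for all
$x,y\in\Omega$ and $h\in X$. As an example in $\ell^2$, take
\[
\Omega=\Big\{x\ge0:\sum_k kx_k\le1\Big\},\qquad
(Bx)_k=k^3\max\Big\{0,x_k-\frac1{2k}\Big\}.
\]
At most two coordinates of $B$ are nonzero along any segment, so $B$ is hemicontinuous.
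It is also monotone, and it is unbounded near $0$. Everywhere defined monotone
operators are locally bounded \cite{Rock69}, so $B$ has no monotone extension with full
domain.

Now let $T$ be maximal monotone on a Hilbert space, and write
$\prox_{\rho T}=(I+\rho T)^{-1}$. Given a point $a$, a stepsize $\rho>0$, and a
tolerance $\eta\ge0$, we call $(x,y,\epsilon)$, with $\epsilon\ge0$, an
\emph{$\eta$-proximal triple} for $(T,a,\rho)$ if
\begin{align}
\ip{x'-x}{y'-y}&\ge-\epsilon\quad\text{for all }(x',y')\in\gra T,\label{enl}\\
\tfrac14\|x+\rho y-a\|^2+\rho\epsilon&\le\eta^2.\label{tol}
\end{align}
The exact pair $\hat x=\prox_{\rho T}(a)$, $\hat y=(a-\hat x)/\rho$ gives such a triple
with $\epsilon=\eta=0$. Applying \eqref{enl} to this pair shows that every
$\eta$-proximal triple satisfies
\begin{equation}\label{close}
\|x-\hat x\|^2+\rho^2\|y-\hat y\|^2\le\|x+\rho y-a\|^2+2\rho\epsilon\le4\eta^2.
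\end{equation}

Finally, if $(x_j,b_j)$ are finitely many points of a monotone graph, $\lambda_j$ are
convex weights, and $x=\sum_j\lambda_jx_j$, then
\begin{equation}\label{cov}
\sum_j\lambda_j\ip{b_j}{x_j-x}
=\tfrac12\sum_{j,l}\lambda_j\lambda_l\ip{b_j-b_l}{x_j-x_l}\ge0.
\end{equation}

\section{Algorithm, Assumptions, and Preliminary Analysis}\label{secAlg}

\begin{assumption}\label{assProb}
Each $T_i$ is maximal monotone and $\calS\ne\emptyset$. For each $i\in\IF$ we are given:
\begin{enumerate}
\item a closed convex set $C_i\supseteq\dom T_i$ onto which we can project;
\item an open convex set $O_i$ with $C_i\subseteq\overline{O_i}$, in which we can test
membership, and a point $x_i^\circ$ of $\Omega_i=C_i\cap O_i$;
\item a hemicontinuous map $B_i:\Omega_i\to\calH_i$ that we can evaluate, with
$B_ix\in T_ix$ for all $x\in\Omega_i$.
\end{enumerate}
\end{assumption}

The setting of \cite{JE18b} has $C_i=O_i=\calH_i$. Problem \eqref{vi} has
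$O_i=\calH_i$, and $B+N_C$ is maximal by \cite[Theorem~3]{Rock70}. The inclusion
$0\in Az+Bz$ with $\dom A\subseteq C$ is covered by taking $T_1=B+N_C$ and $T_2=A$,
since then $A+N_C=A$. The open set $O_i$ accommodates operators that blow up at the
boundary of their domain, such as the gradient of $-\sum_j\log x_j$ on $\mathbb R^d$.

The outer iteration is the block-iterative, asynchronous scheme of \cite{CE18,JE18a},
with the separator shifted by the errors $\epsilon_i$. At iteration $k$ it processes
the operators in a set $I_k$, using information from iteration $d(i,k)$.

\begin{algo}[Projective splitting]\label{algOuter}
Choose $p^1=(z^1,\bw^1)$. For $k=1,2,\ldots$:
\begin{enumerate}
\item For $i\in I_k$, let $a=G_iz^{d(i,k)}+\rho_i^kw_i^{d(i,k)}$ and find an
$\eta_k$-proximal triple $(x_i^k,y_i^k,\epsilon_i^k)$ for $(T_i,a,\rho_i^k)$. Use
Algorithm~\ref{algInner} if $i\in\IF$, and a proximal step otherwise. For
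$i\notin I_k$, keep the previous triple.
\item Define
\[
\varphi_k(z,\bw)=\sum_{i=1}^n\big(\ip{G_iz-x_i^k}{y_i^k-w_i}-\epsilon_i^k\big).
\]
By \eqref{orth} this function is affine, with
$\nabla\varphi_k=\big(\sum_{i=1}^nG_i^*y_i^k,\ (x_i^k-G_ix_n^k)_{i<n}\big)$.
\item If $\nabla\varphi_k=0$, set $p^{k+1}=p^k$. Otherwise set
\[
p^{k+1}=p^k-\beta_k\frac{\max\{\varphi_k(p^k),0\}}{\|\nabla\varphi_k\|^2}\nabla\varphi_k.
\]
\end{enumerate}
\end{algo}

\begin{assumption}\label{assPar}
The parameters of Algorithm~\ref{algOuter} satisfy the following:
\begin{enumerate}
\item $I_1=\{1,\ldots,n\}$, and for some $M$ every index occurs in any $M$ consecutive
sets $I_k$;
\item $d(i,k)\in\{1,\ldots,k\}$, and the delays $k-d(i,k)$ are bounded;
\item the $\rho_i^k$ lie in a compact subset of $(0,\infty)$, and the $\beta_k$ in a
compact subset of $(0,2)$;
\item $\eta_k>0$ and $\eta_k\to0$.
\end{enumerate}
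\end{assumption}

We drop the index $i$ in describing the inner procedure. It maintains a list of points
of $C$ and a polyhedron containing $C$. Pairs of positions in the list are ordered as
$(1,2),(1,3),(2,3),(1,4),\ldots$.

\begin{algo}[Forward procedure for $(T,a,\rho)$ with tolerance $\eta>0$]\label{algInner}
Start with the list $(x^\circ)$ and $P_1=\calH$. For $m=1,2,\ldots$:
\begin{enumerate}
\item Let $x_j$ range over the listed points that lie in $\Omega$, and let $b_j=Bx_j$.
Find the minimizer $u_m$ over $P_m$ of
\[
q_m(u)=\max_j\,\ip{u-x_j}{u-a+\rho b_j},
\]
and write $q_m(u_m)=-r_m^2$ with $r_m\ge0$.
\item If $r_m\le\eta$, let $\lambda_j$ be Lagrange multipliers of the pieces of $q_m$,
and return
\[
x=\sum_j\lambda_jx_j,\qquad y=\frac{a+x-2u_m}{\rho},\qquad
\epsilon=\frac{r_m^2-\|u_m-x\|^2}{\rho}.
\]
\item Append $v_m=\proj_C(u_m)$ to the list, and set
\[
P_{m+1}=P_m\cap\{u:\ip{u_m-v_m}{u-v_m}\le0\}.
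\]
\item Append the midpoint of the $m$th pair of listed points.
\end{enumerate}
\end{algo}

Each pass uses at most one projection and two new evaluations of $B$. Since
$q_m-\|\cdot\|^2$ is a maximum of finitely many affine functions, step~1 is a
finite-dimensional convex quadratic program. The list has $2m$ entries when step~4 is
reached, so the $m$th pair exists.

\begin{lemma}\label{lemInner}
Suppose Assumption~\ref{assProb} holds. Then, in Algorithm~\ref{algInner}:
\begin{enumerate}
\item $q_m(u_m)\le0$, so $r_m$ is well defined;
\item $\|u_l-u_m\|^2\le r_m^2-r_l^2$ for $l>m$, and $\|u_m-v_m\|\le\|u_{m+1}-u_m\|$;
\item any output is an $\eta$-proximal triple for $(T,a,\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The exact proximal pair $(\hat x,\hat y)$ has $\hat x\in C\subseteq P_m$ and
\[
\ip{\hat x-x_j}{\hat x-a+\rho b_j}=-\rho\ip{\hat x-x_j}{\hat y-b_j}\le0,
\]
which proves the first claim. Strong convexity gives
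$q_m(u)\ge-r_m^2+\|u-u_m\|^2$ on $P_m$. Taking $u=u_l$ and using $q_l\ge q_m$ gives the
first inequality of the second claim. The other holds because $v_m$ is the point
nearest to $u_m$ in the halfspace added in step~3.

For the third claim, write $u=u_m$ and $b=\sum_j\lambda_jb_j$. The multipliers are
convex weights supported on the active pieces, and the optimality condition reads
\[
\xi:=a+x-2u-\rho b\in N_{P_m}(u).
\]
Thus $\rho y=\rho b+\xi$. Let $\sigma=\sum_j\lambda_j\ip{b_j}{x_j-x}$, which is
nonnegative by \eqref{cov}. Averaging the active pieces gives
\[
-r_m^2=\ip{u-x}{u-a+\rho b}-\rho\sigma=-\|u-x\|^2-\ip{\xi}{u-x}-\rho\sigma.
\]
Hence $\rho\epsilon=\rho\sigma+\ip{\xi}{u-x}$, and this is nonnegative because
$x\in P_m$. For $(x',y')\in\gra T$, averaging the inequalities
$\ip{x'-x_j}{y'-b_j}\ge0$ gives $\ip{x'-x}{y'-b}\ge-\sigma$. Since $x'\in P_m$,
\[
\rho\ip{x'-x}{y'-y}=\rho\ip{x'-x}{y'-b}-\ip{\xi}{x'-u}-\ip{\xi}{u-x}\ge-\rho\epsilon.
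\]
This is \eqref{enl}. Finally $x+\rho y-a=2(x-u)$, so the left side of \eqref{tol}
equals $r_m^2\le\eta^2$.
\end{proof}

\section{Finite Termination and Weak Convergence}\label{secConv}

We begin with the density theorem. The classical proof of local boundedness
\cite{Rock69} uses Baire's theorem on the whole space. Here we apply Baire's theorem to
the closure of the set where the desired inequality fails. Hemicontinuity then supplies
points of that closure at which equality holds.

\begin{theorem}\label{thmDense}
Let $X$ be a real Banach space, $C\subseteq X$ closed and convex, $O\subseteq X$ open
and convex, and $\Omega=C\cap O$. Let $B:\Omega\to X^*$ be monotone and hemicontinuous,
and let $z\in C$ and $c\in\mathbb R$. If
\[
\ip{Bx}{x-z}\ge c
\]
holds for all $x$ in a dense subset $D$ of $\Omega$, then it holds for all
$x\in\Omega$.
\end{theorem}

\begin{proof}
Write $g(x)=\ip{Bx}{x-z}$. By hemicontinuity, $g$ is continuous on every segment in
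$\Omega$. Suppose that $Z=\{x\in\Omega:g(x)<c\}$ is nonempty. Then
$F=\overline Z\cap O$ is a nonempty subset of $\Omega$. It is open in the complete
metric space $\overline Z$, so it is a Baire space.

For $N\in\mathbb N$, define
\[
E_N=\{x\in\Omega:\ip{By}{x-y}\le N\|x-y\|\text{ for all }y\in\Omega\}.
\]
Each $E_N$ is closed in $\Omega$. By monotonicity $x\in E_N$ whenever $N\ge\|Bx\|$, so
these sets cover $\Omega$. Replacing $y$ by $x+t(y-x)$, dividing by $t$, and letting
$t\downarrow0$ shows that
\begin{equation}\label{calm}
\ip{Bx}{x-y}\le N\|x-y\|\qquad\text{for all }x\in E_N,\ y\in\Omega.
\end{equation}
By Baire's theorem, there are an integer $N$ and an open ball $U\subseteq O$ with
$\emptyset\ne U\cap F\subseteq E_N$.

Since $U$ meets $\overline Z$, we can pick $u\in U\cap Z$. Choose $\theta\in(0,1)$ so
small that
\[
u_0:=(1-\theta)u+\theta z\in U\qquad\text{and}\qquad(1-\theta)g(u)<c.
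\]
Then $u_0\in\Omega$. Since $u-u_0=\theta(u-z)$, monotonicity gives
\[
g(u_0)=(1-\theta)\ip{Bu_0}{u-z}\le(1-\theta)g(u)<c.
\]
Take $y_k\in D\cap U$ with $y_k\to u_0$. As $g(y_k)\ge c$, the segment from $u_0$ to
$y_k$ has a first point $x_k$ with $g(x_k)=c$. The points before $x_k$ lie in $Z$.
Therefore $x_k\in U\cap F\subseteq E_N$, and $x_k\to u_0$.

Pair $Bx_k$ with the identity $\theta(x_k-z)=(x_k-u_0)+(1-\theta)(u-x_k)$. Using
\eqref{calm} on the first term and monotonicity on the second, we obtain
\[
\theta c\le N\|x_k-u_0\|+(1-\theta)\ip{Bu}{u-x_k}.
\]
The right side tends to $\theta(1-\theta)g(u)<\theta c$, a contradiction.
\end{proof}

\begin{theorem}\label{thmFinite}
Suppose Assumption~\ref{assProb} holds. Then Algorithm~\ref{algInner} terminates for
every $a$ and all $\rho,\eta>0$, and its output satisfies
$\|x-\prox_{\rho T}(a)\|\le2\eta$.
\end{theorem}

\begin{proof}
The error bound follows from Lemma~\ref{lemInner} and \eqref{close}. Suppose the
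procedure runs forever. Let $Q$ be the set of all listed points and let
$K=\overline Q\subseteq C$. By step~4, $Q$ contains the midpoint of any two of its
points, so $K$ is convex.

By Lemma~\ref{lemInner}, the sequence $\{r_m\}$ is nonincreasing, $\{u_m\}$ is Cauchy,
and $u_m-v_m\to0$. Hence $u_m$ converges in norm to some $\bar u\in K$. Fix
$x\in Q\cap O$. For all large $m$,
\[
\ip{u_m-x}{u_m-a+\rho Bx}\le-r_m^2<-\eta^2.
\]
With $B'x=\rho Bx+\bar u-a$, we obtain in the limit
\begin{equation}\label{stall}
\ip{B'x}{x-\bar u}\ge\eta^2.
\end{equation}
The set $Q\cap O$ is dense in $K\cap O$. Theorem~\ref{thmDense}, with $K$ in place of
$C$, therefore extends \eqref{stall} to all $x\in K\cap O$.

For $t\in(0,1]$, let $x_t=\bar u+t(x^\circ-\bar u)\in K$. This point lies in $O$,
because $x^\circ\in O$ and $\bar u\in\overline O$. By \eqref{stall} and monotonicity,
\[
\eta^2\le t\ip{B'x_t}{x^\circ-\bar u}\le t\ip{B'x^\circ}{x^\circ-\bar u}.
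\]
Letting $t\downarrow0$ gives a contradiction.
\end{proof}

With termination established, the outer iteration can be analyzed along the usual lines
\cite{CE18,JE18a}.

\begin{theorem}\label{thmMain}
Suppose Assumptions~\ref{assProb} and~\ref{assPar} hold. Then each iteration of
Algorithm~\ref{algOuter} uses finitely many evaluations of the maps $B_i$, and
$(z^k,\bw^k)$ converges weakly to some $(\bar z,\overline{\bw})\in\calS$. Moreover,
$x_i^k\rightharpoonup G_i\bar z$ and $y_i^k\rightharpoonup\bar w_i$ for
$i=1,\ldots,n$.
\end{theorem}

\begin{proof}
The iterations are well defined by Theorem~\ref{thmFinite}. By \eqref{enl},
$\varphi_k\le0$ on $\calS$. Step~3 is thus a relaxed projection onto a set containing
$\calS$, and for every $p\in\calS$,
\[
\|p^{k+1}-p\|^2\le\|p^k-p\|^2-\frac{2-\beta_k}{\beta_k}\|p^{k+1}-p^k\|^2.
\]
So $\{p^k\}$ is Fej\'er monotone with respect to $\calS$, it is bounded, and
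$p^{k+1}-p^k\to0$.

Let $a_{ik}$ and $\rho_{ik}$ be the point and stepsize from which the triple
$(x_i^k,y_i^k,\epsilon_i^k)$ was computed, and let
$(\hat x_i^k,\hat y_i^k)\in\gra T_i$ be the corresponding exact proximal pair. The
point $a_{ik}$ was formed from an iterate of bounded age, so
\[
e_i^k:=G_iz^k+\rho_{ik}w_i^k-a_{ik}\to0.
\]
By \eqref{tol} and \eqref{close}, the quantities $\epsilon_i^k$, $x_i^k-\hat x_i^k$,
and $y_i^k-\hat y_i^k$ also tend to zero. For a fixed $(x',y')\in\gra T_i$,
monotonicity gives
\[
\|\hat x_i^k-x'\|^2+\rho_{ik}^2\|\hat y_i^k-y'\|^2\le\|a_{ik}-x'-\rho_{ik}y'\|^2.
\]
Hence all these pairs are bounded, and so is $\{\nabla\varphi_k\}$. It follows that
\[
\max\{\varphi_k(p^k),0\}=\beta_k^{-1}\|\nabla\varphi_k\|\,\|p^{k+1}-p^k\|\to0.
\]
The equality also holds when $\nabla\varphi_k=0$, since $\varphi_k$ is then a
nonpositive constant. On the other hand,
$\rho_{ik}(\hat y_i^k-w_i^k)=G_iz^k-\hat x_i^k-e_i^k$, which gives
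\[
\varphi_k(p^k)=\sum_{i=1}^n\rho_{ik}^{-1}\|G_iz^k-\hat x_i^k\|^2+o(1).
\]
Therefore
\begin{equation}\label{asym}
G_iz^k-\hat x_i^k\to0\qquad\text{and}\qquad\hat y_i^k-w_i^k\to0
\qquad(i=1,\ldots,n).
\end{equation}

Let $(z,\bw)$ be a weak sequential cluster point of $\{p^k\}$, and take any
$(x_i',y_i')\in\gra T_i$. By \eqref{orth} and \eqref{asym},
$\sum_i\ip{\hat x_i^k}{\hat y_i^k}\to0=\sum_i\ip{G_iz}{w_i}$. We may therefore pass to
the limit in $\sum_i\ip{\hat x_i^k-x_i'}{\hat y_i^k-y_i'}\ge0$ to obtain
\[
\sum_i\ip{G_iz-x_i'}{w_i-y_i'}\ge0.
\]
Since $T_1\times\cdots\times T_n$ is maximal monotone, $(z,\bw)\in\calS$. A sequence
that is Fej\'er monotone with respect to a set containing all its weak sequential
cluster points converges weakly to a point of that set \cite[Theorem~5.5]{BC11}. The
remaining limits follow from \eqref{asym}.
\end{proof}

When $O=\calH$ and $\|B\|\le b$ on $C$, the inner procedure has an explicit bound. Put
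$L=2r_1+2\rho b$, where $r_1=\|u_1-a+\rho Bx^\circ\|=\frac12\|x^\circ+\rho Bx^\circ-a\|$.
Lemma~\ref{lemInner} gives $\|u_{m+1}-a+\rho Bv_m\|\le L$ and
$\|u_{m+1}-v_m\|\le2\|u_{m+1}-u_m\|$. The piece of $q_{m+1}$ belonging to $v_m$ then
yields $r_{m+1}^4\le4L^2(r_m^2-r_{m+1}^2)$. As long as $r_{m+1}>0$, this implies
$r_{m+1}^{-2}\ge r_m^{-2}+1/(5L^2)$. So at most $2+5L^2/\eta^2$ passes are made.

\section{Limits of Backtracking and of Forward Steps}\label{secNec}

We first show that the linesearch had to be replaced. Consider one operator $B$ with
full domain. From the iterate $z$, both the method of \cite{JE18b} and Tseng's method
try the points $x=z-\rho Bz$. We take $\rho=1,\frac12,\frac14,\ldots$ and no
relaxation. The acceptance tests and updates are, respectively,
\begin{align}
\ip{z-x}{Bx}&\ge\Delta\|z-x\|^2,& z^+&=z-\frac{\ip{z-x}{Bx}}{\|Bx\|^2}Bx,\label{JE}\\
\rho\|Bx-Bz\|&\le\theta\|x-z\|,& z^+&=z-\rho Bx,\label{Ts}
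\end{align}
where $\Delta>0$ and $\theta\in(0,1)$ are fixed.

\begin{theorem}\label{thmLine}
For each of the methods \eqref{JE} and \eqref{Ts}, there are a monotone $C^\infty$
operator $B$ on a separable Hilbert space, with $B0=0$, and a starting point such that
the iterates do not converge weakly and none of their weak cluster points is a zero
of~$B$.
\end{theorem}

\begin{proof}
We prescribe small stepsizes for a skew operator $S$. We then add the gradient of a
convex function that vanishes at the accepted points and causes all longer steps to be
rejected.

\emph{The trajectory.}
Regard $\calH=\mathbb C\oplus L^2([1,2];\mathbb C)$ as a real Hilbert space. Let $S$
multiply the first component by $\im$ and the second by $\im\omega$, where
$\omega\in[1,2]$ is the variable. Then $S$ is skew and $\|S\|\le2$. Fix a large integer
$l_0$, number the iterations from $k_0=2^{l_0}$, and put $\rho_k=2^{-l}$ for
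$2^l\le k<2^{l+1}$. The stepsizes of each level $l$ sum to $1$, and
$\sum_k\rho_k^2=2^{1-l_0}$. All $O(\cdot)$ constants below are absolute.

Start from $z_{k_0}=(1,1)$, and set
\[
x_k=z_k-\rho_kSz_k,\qquad z_{k+1}=z_k-\alpha_kSx_k.
\]
Here $\alpha_k=\rho_k$ for \eqref{Ts}, while for \eqref{JE},
\[
\alpha_k=\frac{\ip{z_k-x_k}{Sx_k}}{\|Sx_k\|^2}
=\frac{\rho_k\|Sz_k\|^2}{\|Sz_k\|^2+\rho_k^2\|S^2z_k\|^2}=\rho_k+O(\rho_k^3).
\]
In both cases $z_{k+1}(\omega)=(1-\im\alpha_k\omega-\alpha_k\rho_k\omega^2)z_k(\omega)$,
so that
\begin{equation}\label{mult}
\frac{z_{k+1}(\omega)}{z_k(\omega)}
=e^{-\im\rho_k\omega-\rho_k^2\omega^2/2+O(\rho_k^3)},\qquad
\frac{x_k(\omega)}{z_{k+1}(\omega)}=e^{\rho_k^2\omega^2+O(\rho_k^3)}.
\end{equation}
The same formulas hold for the first component with $\omega=1$. In particular,
$|z_k(\omega)|$ is nonincreasing in $k$. With $\tau_k=\sum_{j<k}\rho_j$, the functions
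$e^{\im\tau_k\omega}z_k(\omega)$ converge uniformly and have modulus at least
$\frac12$. Since $\tau_k\to\infty$ with increments tending to zero, the first component
of $z_k$ does not converge, and it stays away from zero.

\emph{Separating the rejected points.}
Let $\kappa=\int_1^2\omega^2\,d\omega$, and define linear functionals of the second
component by
\[
\ell_k(y)=\operatorname{Re}\int_1^2e^{3\im\rho_k\omega}\frac{y(\omega)}{z_k(\omega)}\,d\omega.
\]
Then $\|\ell_k\|\le2$, and $\ell_k(y)\to0$ for each $y$ by the Riemann--Lebesgue lemma.
For $\rho\ge2\rho_k$,
\begin{equation}\label{out}
\begin{aligned}
\ell_k(z_k-\rho Sz_k)
&=\int_1^2\big(\cos3\rho_k\omega+\rho\omega\sin3\rho_k\omega\big)\,d\omega\\
&\ge1+\tfrac32\kappa\rho_k^2-O(\rho_k^4)\ \ge\ 1+\tfrac54\kappa\rho_k^2.
\end{aligned}
\end{equation}
We claim that, in contrast,
\begin{equation}\label{in}
\ell_k(y)\le1+\tfrac12\kappa\rho_k^2\qquad\text{for all $j,k$ and }y\in\{z_j,x_j\}.
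\end{equation}
If $j\ge k$, this follows from
$|y(\omega)/z_k(\omega)|\le(1+\rho_k^2\omega^2)^{1/2}$. Suppose $j<k$. Put
$t=\tau_k-\tau_j$ if $y=z_j$, and $t=\tau_k-\tau_{j+1}$ if $y=x_j$.

If $t>\frac14$, then by \eqref{mult} the integrand of $\ell_k(y)$ is
$e^{\im(t+3\rho_k)\omega}+O(2^{-l_0})$. As
$\sup_{s\ge1/4}\big|\int_1^2e^{\im s\omega}d\omega\big|<1$, we get $\ell_k(y)\le1$ for
large $l_0$.

If $t\le\frac14$, no full level lies between $j$ and $k$, so $\rho_j\le2\rho_k$. By
\eqref{mult}, the integrand has modulus at most
$\exp(\omega^2(\rho_kt+4\rho_k^2)+E)$ and argument $\omega(t+3\rho_k)+E'$, where
$E,E'=O(\rho_k^2(t+\rho_k))$. This argument lies in $[0,\pi/2]$, where
$\cos s\le e^{-s^2/2}$. Moreover,
\[
\rho_kt+4\rho_k^2-\tfrac12(t+3\rho_k)^2\le-\tfrac12\rho_k(t+\rho_k).
\]
So the real part of the integrand is at most $1$ for large $l_0$. This proves
\eqref{in}.

\emph{The operator.}
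Let $\psi$ be a convex $C^\infty$ function on $\mathbb R$ that vanishes exactly on
$(-\infty,0]$. Define
\[
f(y)=\sum_kM_k\,\psi\big(\ell_k(y)-1-\kappa\rho_k^2\big),\qquad
M_k=\frac{9}{\psi(\kappa\rho_k^2/4)}.
\]
On a ball of radius $\frac14$, only finitely many terms are nonzero. Hence $f$ is
convex and $C^\infty$, and $B=S+\nabla f$ is monotone and $C^\infty$. By \eqref{in},
both $f$ and $\nabla f$ vanish at every $z_j$ and $x_j$, and they also vanish at $0$.
So $B=S$ at these points. The stepsize $\rho_k$ therefore passes the test at $z_k$,
provided $l_0$ is large enough that $\rho_k\le\min\{1/\Delta,\theta/2\}$.

Now let $x=z_k-\rho Sz_k$ with $2\rho_k\le\rho\le1$. By convexity and \eqref{out},
$\ip{\nabla f(x)}{x-z_k}\ge f(x)\ge9$. As $\|Sz_k\|^2\le8$,
\[
\ip{Bx}{Bz_k}=\|Sz_k\|^2+\ip{\nabla f(x)}{Sz_k}\le8-9/\rho<0.
\]
Either acceptance test would imply $\ip{Bx}{Bz_k}\ge0$, so $x$ is rejected. The method
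thus generates exactly the sequence $\{z_k\}$. Finally, $f$ does not depend on the
first component, so every zero of $B$ has first component zero. No weak cluster point
of $\{z_k\}$ has this property.
\end{proof}

We next show that Theorem~\ref{thmFinite} fails without hemicontinuity, whatever
procedure is used. Let $C=\{x\in\ell^2:x\ge0\}$. An \emph{instance} consists of a
continuous convex function $f:C\to\mathbb R$, extended by $+\infty$ outside $C$,
together with a map $B:C\to\ell^2$ such that $Bx\in\partial f(x)$ for all $x\in C$.
With $T=\partial f$ and $O=\ell^2$, conditions 1--3 of Assumption~\ref{assProb} then
hold, except for hemicontinuity. A \emph{procedure} evaluates $B$ at points of $C$,
each chosen as an arbitrary function of the previous answers, and may stop and output a
point.

\begin{theorem}\label{thmImposs}
No procedure stops on every instance with an output within distance $\frac16$ of
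$\prox_{\partial f}(0)$.
\end{theorem}

\begin{proof}
We use a resisting oracle in the sense of \cite{NY83}. Put $j_0=1$. Given the $k$th
query $y^k\in C$, choose $j_k>j_{k-1}$ with $4^ky^k_{j_k}<2^{-k-1}$, and define
\[
h_k(x)=2^{-k}-4^kx_{j_k}.
\]
Answer with the gradient of the first of $h_1,\ldots,h_k$ that is largest at $y^k$.
However the later indices are chosen,
\begin{equation}\label{mask}
h_k(y^k)>2^{-k-1}\ge h_l(y^k)\qquad\text{for all }l>k.
\end{equation}
Each instance below is a maximum of affine functions, and $Bx$ is the gradient of the
first one that is active at $x$.

Suppose the procedure never stops, and let $f=\max\{0,\sup_kh_k\}$ on $C$. Since
$h_k\le2^{-k}$ on $C$, this maximum is attained at every point, and $f$ is a uniform
limit of continuous functions. So $f$ defines an instance. By \eqref{mask}, it produces
the answers given, and the procedure does not stop on it.

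Suppose instead that the procedure stops after $m$ queries. By \eqref{mask}, both
\[
f_0=\max\{0,h_1,\ldots,h_m\}\qquad\text{and}\qquad f_1=\max\{-x_1,h_1,\ldots,h_m\}
\]
produce the answers given. The minimizer of $f_0+\frac12\|\cdot\|^2$ over $C$ has
$x_1=0$. For $f_1$, consider the point with $x_1=1$, $x_{j_k}=2\cdot4^{-k}$ for
$k\le m$, and all other coordinates zero. There
\[
f_1(x)+\tfrac12\|x\|^2\le-1+\tfrac12+\tfrac2{15}<-\tfrac13.
\]
Since $f_1(x)\ge-x_1$, the minimizer of $f_1+\frac12\|\cdot\|^2$ has $x_1>\frac13$. The
two proximal points are more than $\frac13$ apart, so the output fails for one of them.
\end{proof}

Theorem~\ref{thmImposs} concerns procedures that stop with a guaranteed accuracy. It
does not rule out methods that converge without such a guarantee.

\section{Maximal Monotonicity of Sums}\label{secSum}

\begin{theorem}\label{thmSum}
Let $X$ be a reflexive real Banach space and $A:X\to2^{X^*}$ maximal monotone. Let $B$
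be monotone and hemicontinuous on a closed convex set containing $\dom A$. Then $A+B$
is maximal monotone.
\end{theorem}

\begin{proof}
We use the following facts from \cite{Rock70}. The space can be renormed so that the
duality map $J=\partial(\frac12\|\cdot\|^2)$ and its inverse are single-valued. The map
$J$ is then monotone and hemicontinuous, and a monotone operator $T$ is maximal if and
only if $T+J$ is onto. Let $C$ be the closed convex hull of $\dom A$, and put $B'=B+J$.
Since a constant may be subtracted from $B$, it suffices to find $u$ with
$-B'u\in Au$.

We first construct $u$ by an argument of Debrunner--Flor type \cite{DF64}. Let $\pi$ be
a finitely supported probability distribution on pairs $(y,a)\in\gra A$, and write
$y_\pi=\mathbb E_\pi y\in C$. Define
\[
q_\pi(u)=\mathbb E_\pi\ip{a}{u-y}+\ip{By_\pi}{u-y_\pi}
+\tfrac12\|u\|^2-\tfrac12\|y_\pi\|^2.
\]
Take distributions $\pi_1,\ldots,\pi_m$ and convex weights $\lambda_l$. At
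$u=\sum_l\lambda_ly_{\pi_l}$ we have $\sum_l\lambda_lq_{\pi_l}(u)\le0$, by \eqref{cov}
applied to $A$ and to $B$, and by convexity of the squared norm. The minimax theorem
then gives a point in the convex hull of the $y_{\pi_l}$ at which every $q_{\pi_l}$ is
nonpositive. The sets $\{u\in C:q_\pi(u)\le0\}$ are closed, convex, and bounded, hence
weakly compact. So they have a common point $u$. Since
$\frac12\|y_\pi\|^2-\frac12\|u\|^2\le\ip{Jy_\pi}{y_\pi-u}$, this point satisfies
\begin{equation}\label{mix}
\ip{B'y_\pi}{y_\pi-u}\ge\mathbb E_\pi\ip{a}{u-y}\qquad\text{for every }\pi.
\end{equation}

For $\nu>0$, let $(y_\nu,a_\nu)\in\gra A$ solve $\nu a_\nu+J(y_\nu-u)=0$. Then
$\ip{a_\nu}{u-y_\nu}\ge0$. We recall why $y_\nu\to u$ as $\nu\downarrow0$. For
$(y,a)\in\gra A$, monotonicity gives
\[
\|y_\nu-u\|^2\le\ip{J(y_\nu-u)}{y-u}+\nu\ip{a}{y-y_\nu},
\]
so $y_\nu$ stays bounded. Along any sequence $\nu\downarrow0$ with
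$J(y_\nu-u)\rightharpoonup\zeta$, we get $\limsup\|y_\nu-u\|^2\le\ip{\zeta}{y-u}$ for
all $y\in\dom A$. This extends to all $y\in C$, and we may take $y=u$.

Now fix $(y,a)\in\gra A$ and $\delta>0$. Let $D$ be the convex hull of $y$ and of those
$y_\nu$ with $\|y_\nu-u\|\le\delta$. Each $x\in D$ has the form $ty+(1-t)y'$, where
$t\in[0,1]$ and $y'$ is a convex combination of these $y_\nu$. Applying \eqref{mix} to
the corresponding distribution gives $\ip{B'x}{x-u}\ge t\ip{a}{u-y}$. Hence
\[
\ip{B'x+a}{x-u}\ge(1-t)\ip{a}{y'-u}\ge-\delta\|a\|\qquad\text{for all }x\in D.
\]
The closed convex set $\overline D\subseteq C$ contains $u$. By Theorem~\ref{thmDense},
the inequality $\ip{B'x+a}{x-u}\ge-\delta\|a\|$ holds on all of $\overline D$, and in
particular on the segment $[u,y]$. This segment does not depend on $\delta$, so
\[
\ip{B'(u+t(y-u))+a}{y-u}\ge0\qquad\text{for all }t\in(0,1].
\]
Letting $t\downarrow0$ gives $\ip{B'u+a}{y-u}\ge0$. As $(y,a)\in\gra A$ was arbitrary
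and $A$ is maximal, $-B'u\in Au$.
\end{proof}

In particular, the maximality of $A+B$, which is a standing assumption in
\cite{Tseng00}, is automatic whenever the forward operator is hemicontinuous on a closed
convex set containing the domain of the backward operator.

\end{document}
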